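# The Bounded-Capital Minimax Pricing Game: A Two-Strategy Formula and Its Exact Boundary Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $n$-step minimax option-pricing game for a convex nondecreasing $L$-Lipschitz payoff when the player may hold at most $B$ shares. Returns have conditional second moment at most $h_n^2=e^{c/n}-1$ and size at most $\zeta_n\ge h_n$. Chen (2026) determined the premium up to an additive constant, and exactly for piecewise-linear payoffs beyond a threshold when $\zeta_n=h_n$. We show that the value is the larger of the unconstrained value and the pure-drift payoff, up to an error $O(\sqrt{h_n})$ that is uniform in the state, the step, $B$ and $\zeta_n$. This uniform order is optimal. For fixed $B$, the error at the initial step is $O(h_n(1+\log(\zeta_n/h_n)))$, and we find its sharp constant. We also prove the exact identity under every calibration, which settles the open Lindeberg case, and locate its threshold to within $o(h_n)$. Finally, the game has a finite limit when $L-B$ is of order $e^{-\sqrt{cn}}$, with an explicit transition away from the Black–Scholes price.

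## 1. Introduction

With unlimited capital, the minimax price of a convex payoff converges to its Black–Scholes price (Abernethy et al., 2012; henceforth AFW). AFW asked what happens under a budget. For the share constraint $|\Delta_m|\le B<L$, Chen (2026) showed that the value has Lipschitz constant $B+(L-B)(1+h_n)^{n-m}$, so the premium diverges like $e^{\sqrt{cn}}$. This raises a finer question: what is the value itself, and how much can the adversary gain by combining drift with randomness?

Chen's results leave three gaps. The upper and lower premium bounds (Theorem 4.2 there) differ by at least a payoff-dependent constant $C_g$. The exact identity (Theorem 4.4 there) assumes $\zeta_n=h_n$, which excludes AFW's own Lindeberg calibration $\zeta_n\gtrsim\sqrt{\log n/n}$. Its extension to wider supports (Remark D.3 there) needs an initial price of order $(1-\zeta_n)^{-n}$, and the Lindeberg identity is listed as open. The rescaled limit is also left open (Remark 4.5 there). This paper addresses all three.

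**Contributions.**

1. **Two-strategy formula** (Theorem 3.1, Proposition 3.2). The better of pure martingale play and pure drift is within $2C_g\sqrt{h_n}$ of the value, for all $n,m,s,B,\zeta_n$. The order cannot be improved.
2. **Exact identity at every calibration** (Theorem 4.3). The identity holds for all $\zeta_n\in[h_n,1)$. Chen's threshold $s^*+C_g/(L-B)$ becomes $\max\{s^*,C_g/(L-B)\}$ times an explicit factor $1+o(1)$. Smooth tails also admit an exact identity.
3. **Boundary layer with sharp constants** (Theorems 4.4 and 4.5). We compute the remainder near the threshold. For calls, the true threshold factor is $1+h_n(\kappa(\zeta_n/h_n)+o(1))$, with $\kappa$ in closed form.
4. **Finite limits** (Corollaries 5.1 and 5.2). We identify the limit under rescaling of the state, and the exact capital level at which the Black–Scholes limit is lost.

The main device is to divide the price by the pure-drift path. The second-moment constraint then says that any variance must be paid for by lost drift. Proofs are in Appendix A.

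## 2. Setup and Drift Normalization

### 2.1. The bounded-capital game

**Definition 2.1** (Bounded-capital value (Chen, 2026, Definition 3.1)). Fix $c,B>0$ and a convex nondecreasing $g:[0,\infty)\to[0,\infty)$ with Lipschitz constant $L$. Let $h=h_n=\sqrt{e^{c/n}-1}$ and $\zeta=\zeta_n\in[h,1)$. A law for $T$ is *admissible* if $|T|\le\zeta$ and $\mathbb ET^2\le h^2$. Set $V_n^B(s,n)=g(s)$ and
$$V_n^B(s,m)=\sup_{T\text{ admissible}}\big\{\mathbb E\,V_n^B(s(1+T),m+1)-Bs|\mathbb ET|\big\}.$$
The unconstrained value $V_n^\infty$ uses only mean-zero laws. The premium is $\Phi_n^B(s)=V_n^B(s,0)-V_n^\infty(s,0)$.

Throughout, $s>0$ and
$$\rho=\zeta/h,\qquad \epsilon=\frac h{1+h},\qquad \alpha_j=(1+h)^j,\qquad k=n-m,\qquad x=s\alpha_k .$$
Let $\beta_\infty=\lim_{y\to\infty}(g(y)-Ly)$ and $C_g=g(0)-\beta_\infty$. We assume $C_g<\infty$, and $B<L$ unless stated otherwise. Put
$$f(y)=g(y)-g(0)-By,\qquad F=\max\{f,0\}.$$
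Then $f$ is convex, $f(0)=0$, its slopes lie in $[-B,L-B]$, and $f(y)\ge(L-B)y-C_g$.

**Definition 2.2** (Pure drift and the gap). The adversary $T\equiv h$ earns
$$D_n^B(s,m)=g(x)-B(x-s)=g(0)+Bs+f(x).$$
The *gap* is $\Gamma_n^B=V_n^B-\max\{V_n^\infty,D_n^B\}\ge0$.

### 2.2. The normalized price

Consider adapted returns $T_1,\dots,T_k$ with admissible conditional laws. Write $\mathbb E_j$ for conditional expectation given the first $j$ steps, $a_j=\mathbb E_{j-1}T_j$, and $S_j=s\prod_{i\le j}(1+T_i)$. Define
$$\xi_j=\frac{T_j}h-1,\qquad Q_j=1+\epsilon\xi_j,\qquad Y_j=\frac{S_j}{s\alpha_j}=\prod_{i\le j}Q_i,\qquad A(\xi)=\xi+\frac{\xi^2}2 .$$
Since $T_j^2=h^2(1+2A(\xi_j))$, admissibility gives
$$\mathbb E_{j-1}A(\xi_j)\le0,\qquad \xi_j\le\rho-1. \tag{1}$$
In particular, $Y$ is a positive supermartingale. Note that $S_k=xY_k$.

**Lemma 2.3** (Normalized representation). *With $\Pi=2B\sum_{j\le k}S_{j-1}a_j^-$ and suprema over all such return processes,*
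$$V_n^B(s,m)-g(0)-Bs=\sup\mathbb E[f(xY_k)-\Pi]\le F(x)+C_g\sup\mathbb E(Y_k-1)_+. \tag{2}$$

**Lemma 2.4** (Concentration around the predictable drift). *Let $r_j=\mathbb E_{j-1}Q_j\in(0,1]$ and $\omega_j=\prod_{i\le j}r_i$.*

*(a) $\mathbb E(Y_k-\omega_k)^2\le h$.*

*(b) If $M$ is a martingale with $M_0=0$ and $\mathbb E_{j-1}(M_j-M_{j-1})^2\le d^2\,\mathbb E_{j-1}(Q_j-1)^2$, then $\mathbb E(\omega_kM_k)^2\le d^2h$.*

## 3. The Two-Strategy Formula Under Action Bounds

**Theorem 3.1** (Two-strategy formula). *For all $n,m,s$, all $\zeta_n\in[h_n,1)$ and all $B>0$,*
$$0\le V_n^B(s,m)-\max\{V_n^\infty(s,m),\,D_n^B(s,m)\}\le2C_g\sqrt{h_n}.$$
*In particular,*
$$0\le\Phi_n^B(s)-\big[g(s\alpha_n)-Bs(\alpha_n-1)-V_n^\infty(s,0)\big]_+\le2C_g\sqrt{h_n}.$$
*If $B\ge L$, then $V_n^B=V_n^\infty$.*

Dividing by $s$ and letting $s\to\infty$ returns the slope $B+(L-B)\alpha_{n-m}$ of Chen's Theorem 3.4. The last assertion proves the wide-support extension conjectured in Chen's Proposition D.1.

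**Proposition 3.2** (Optimality of the uniform order). *For $g(y)=(y-1)_+$ and $\zeta_n=h_n$, there are $B_n\in(0,1)$ and steps $m_n$ such that $\liminf_n\Gamma_n^{B_n}(1,m_n)/\sqrt{h_n}>0$.*

## 4. The Exact Identity and Its Boundary Layer

When $\rho>1$, the adversary can give up a little drift for a chance to overshoot the pure-drift path. The following function measures the gain near a kink of $F$.

**Definition 4.1** (Boundary-layer profile). For $\rho>1$, let $J=\rho-1$ and
$$\kappa=\kappa(\rho)=\frac12\log\rho+\frac34+\frac{\rho-1-\log\rho}{2(\rho-1)^2}. \tag{3}$$
For $q\in[1,\rho]$, put $z(q)=\kappa-\frac12(q-1+\log q)$, and let $z_*=z(\rho)$. Define $\phi=\phi_\rho$ by
$$\phi(z)=z\quad(z\ge\kappa),\qquad \phi(z(q))=z(q)+\frac{(q-1)^2}{2q}\quad(1\le q\le\rho).$$
On $(-\infty,z_*]$, let $\phi$ be the bounded continuous solution of
$$A(J)\,\phi(z)=\int_z^{z+J}\phi . \tag{4}$$

For $\lambda\in(0,1)$, choose $z_\lambda$ with $\phi'(z_\lambda)=\lambda$, and set $t_\lambda=(\phi(z_\lambda)-\lambda z_\lambda)/(1-\lambda)$. Define
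$$\phi_{\rho,\lambda}(z)=\begin{cases}\phi(z+t_\lambda)-t_\lambda,&z+t_\lambda\ge z_\lambda,\\ \lambda z,&z+t_\lambda\le z_\lambda.\end{cases}$$
Set $t_0=0$, $\phi_{\rho,0}=\phi_\rho$ and $\kappa(\rho,\lambda)=\kappa(\rho)-t_\lambda$. For $\rho=1$, set $\kappa(1)=0$ and $\phi_1(z)=z_+$.

**Lemma 4.2** (Profile inequality). *Let $\rho>1$ and $\lambda\in[0,1)$. The function $\varphi=\phi_{\rho,\lambda}$ is well defined, convex and $C^1$, with $\lambda\le\varphi'\le1$. It dominates $\max\{z,\lambda z\}$, equals $z$ for $z\ge\kappa(\rho,\lambda)$, and satisfies*
$$\varphi(z+\xi)\le\varphi(z)+\varphi'(z)A(\xi)\qquad(z\in\mathbb R,\ \xi\le\rho-1). \tag{5}$$
*Moreover, $0\le\kappa(\rho,\lambda)\le\kappa(\rho)\le1+\frac12\log\rho$, and $\kappa(\rho,\lambda)=\frac12\log(1/\lambda)$ when $\lambda\ge1/\rho$.*

Since $h\log\rho\le h\log(1/h)\le1/e$, we always have
$$0<\frac{\epsilon}{1-\epsilon\kappa}=\frac h{1+h-h\kappa}\le2h,\qquad\text{and}\qquad h\kappa^2\to0\ \text{ as }n\to\infty. \tag{6}$$

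**Theorem 4.3** (Exact identity at every calibration). *The identity $V_n^B(s,m)=D_n^B(s,m)$ holds in each of the following cases, where $x=s\alpha_{n-m}$.*

*(a) $\zeta_n=h_n$ and $g(x)-g(0)\ge Bx$.*

*(b) $\zeta_n\in[h_n,1)$ is arbitrary, $g$ is affine on $[s^*,\infty)$ with $s^*>0$, and*
$$x\ge\frac K{1-\epsilon\kappa(\rho)},\qquad K:=\max\Big\{s^*,\frac{C_g}{L-B}\Big\}.$$
*In this case $V_n^B(s,m)=(L-B)(\alpha_{n-m}-1)s+Ls+\beta_\infty$.*

*(c) $\zeta_n\in[h_n,1)$ is arbitrary, $g$ is $C^2$ with $yg''(y)$ bounded on some half-line, and $n\ge n_0$, $x\ge x_0$. Here $n_0$ and $x_0$ depend only on $g,B,c$.*

Thus, in (b) and (c), the identity holds at every fixed initial price for all large $n$, whatever the support bound.

Now let $g$ be piecewise linear with finitely many breakpoints, the last being $s^*>0$. Then $K$ is the last kink of $F$. Set $\lambda=F'_-(K)/(L-B)\in[0,1)$; every call has $\lambda=0$. Following Chen, define the remainder
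$$R_n(s)=V_n^B(s,0)-[(L-B)(\alpha_n-1)s+Ls+\beta_\infty].$$
The true threshold is $x_n=\inf\{y>0: R_n(s)=0\text{ whenever }s\alpha_n\ge y\}$.

**Theorem 4.4** (Boundary layer and sharp threshold). *Fix such a $g$ and $B<L$. Suppose $\zeta_n\to0$ and $\liminf\rho_n>1$. Uniformly for $s\alpha_n=K(1+h_nz)$ with $|z|\le h_n^{-1/3}$,*
$$R_n(s)=(L-B)Kh_n\big[\phi_{\rho_n,\lambda}(z)-z+o(1)\big]. \tag{7}$$
*Moreover,*
$$x_n=K\big[1+h_n\big(\kappa(\rho_n,\lambda)+o(1)\big)\big]. \tag{8}$$
*If instead $\zeta_n=h_n$, then $K-O(1/\alpha_n)\le x_n\le K$.*

**Theorem 4.5** (Sharp gap at fixed capital). *For every $g$ as in Section 2, all $n,m,s,\zeta_n$, and all $B<L$,*
$$\Gamma_n^B(s,m)\le C_g\eta_n+\frac{BC_g}{(L-B)\alpha_{n-m}},\qquad \eta_n:=\frac{\epsilon\,\phi_\rho(0)}{1-\epsilon\kappa(\rho)}\le h_n(2+\log\rho).$$
*For calls with fixed $B<L$, $\zeta_n\to0$ and $\liminf\rho_n>1$, this bound is sharp:*
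$$\sup_s\Gamma_n^B(s,0)=C_gh_n\big(\phi_{\rho_n}(0)+o(1)\big).$$
*As $\rho\to\infty$, $\phi_\rho(0)=\frac12\log\rho-\frac12\log\log\rho+\frac14+o(1)$.*

**Remark 4.6** (Lindeberg calibration). For $g(y)=(y-1)_+$ and $\zeta_n\sim\sqrt{C\log n/n}$,
$$x_n=\frac1{1-B}\Big[1+h_n\Big(\frac14\log\frac{C\log n}c+\frac34+o(1)\Big)\Big].$$
Note also that $\kappa(1+)=1$ while $\kappa(1)=0$. Any fixed proportional widening of the support therefore moves the threshold for a call by a relative amount of at least $(1-o(1))h_n$.

## 5. Finite Limits

**Corollary 5.1** (Rescaled limit). *For fixed $B<L$, fixed $y>0$ and any calibration,*
$$V_n^B(y/\alpha_n,0)\longrightarrow\max\{g(0),\,g(y)-By\}.$$

Let $\mathrm{BS}(s)=\mathbb E\,g(se^{\sqrt c\,\mathcal N-c/2})$, with $\mathcal N$ standard normal.

**Corollary 5.2** (Critical capital). *Let $\zeta_n\to0$ and $0<B_n\le L$. If $(L-B_n)e^{\sqrt{cn}-c/2}\to\vartheta\in[0,\infty]$, then*
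$$V_n^{B_n}(s,0)\longrightarrow\max\{\mathrm{BS}(s),\ (L+\vartheta)s+\beta_\infty\}.$$
*Consequently, $V_n^{B_n}(s,0)\to\mathrm{BS}(s)$ if and only if*
$$\limsup_n\,(L-B_n)e^{\sqrt{cn}-c/2}\le\frac{\mathrm{BS}(s)-Ls-\beta_\infty}{s}.$$

For a call, the numerator on the right is the Black–Scholes price of the put with the same strike.

**Related work.** The game goes back to DeMarzo et al. (2006) and AFW; Abernethy et al. (2013) give an explicit asymptotically optimal unconstrained hedge. Chen (2026) is the closest work. We take from it the share-constrained recursion, the pure-drift lower bound, and the idea of measuring the shortfall from the pure-drift path.

The moment condition in (1) is that of Hajek (2014), who proved a sharp tail bound for the maximum under it and showed that, without a jump bound, the expected maximum can be infinite. That phenomenon underlies the logarithm in (3), and our adversary in Theorem 4.4 adapts his drift-then-jump construction. The new part is the explicit solution for a kinked payoff with capped jumps. Verification by supermartingale majorants is the method of Dubins and Savage (1965). The passage from $f$ to $F$ resembles the dominating claims of constrained hedging in continuous time (Cvitanić & Karatzas, 1993; Broadie et al., 1998).

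## Impact Statement

This work is a mathematical analysis of an idealized pricing game. It uses no data and makes no empirical claims about markets.

## A. Full Proofs

### A.1. Drift normalization (Lemmas 2.3 and 2.4)

*Proof of Lemma 2.3.* Dynamic programming gives
$$V_n^B(s,m)=\sup\mathbb E\Big[g(S_k)-B\sum_jS_{j-1}|a_j|\Big].$$
There is no measurability issue: the one-step objectives are Lipschitz in the state, uniformly in the law, so nearly optimal laws can be chosen piecewise constant in the state. Now use $|a|=a+2a^-$ and $\mathbb E\sum_jS_{j-1}a_j=\mathbb ES_k-s$ to obtain the equality in (2).

For the inequality, we claim that $F(xy)\le yF(x)+C_g(y-1)_+$ for $y\ge0$. For $y\le1$, this follows from convexity and $F(0)=0$. For $y\ge1$, use $F(xy)\le F(x)+(L-B)x(y-1)$ and $(L-B)x\le F(x)+C_g$. The result follows because $f\le F$, $\Pi\ge0$ and $\mathbb EY_k\le1$. ∎

*Proof of Lemma 2.4.* The identity $(Q_j-1)^2+h(Q_j^2-1)=2h\epsilon A(\xi_j)$, together with (1) and Jensen's inequality, gives
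$$\mathbb E_{j-1}(Q_j-1)^2\le h(1-\mathbb E_{j-1}Q_j^2)\le h(1-r_j^2).$$

(a) Write $Y_j-\omega_j=r_j(Y_{j-1}-\omega_{j-1})+Y_{j-1}(Q_j-r_j)$. The first term is predictable and the second is conditionally centered. Hence
$$\mathbb E(Y_j-\omega_j)^2\le\mathbb E(Y_{j-1}-\omega_{j-1})^2+h\,(\mathbb EY_{j-1}^2-\mathbb EY_j^2).$$
Sum over $j$.

(b) Since $\omega_j$ is predictable and $\omega_j\le\omega_{j-1}$,
$$\mathbb E\,\omega_j^2M_j^2\le\mathbb E\,\omega_{j-1}^2M_{j-1}^2+d^2h\,\mathbb E(\omega_{j-1}^2-\omega_j^2).$$
Sum over $j$. ∎

### A.2. The two-strategy formula (Theorem 3.1 and Proposition 3.2)

*Proof of Theorem 3.1.*

*Recentering.* Let $T$ be admissible with mean $a$. If $a>0$, set $T'=(\mathbb ET^-/\mathbb ET^+)T^+-T^-$. If $a<0$, shrink $T^-$ in the same way. If $a=0$, set $T'=T$. Then $T'$ is admissible and centered, and
$$\mathbb E(T-T')^\pm=a^\pm. \tag{9}$$
The mean-zero recursion preserves convexity, monotonicity, upper and lower bounds, and Lipschitz bounds, the last because $\mathbb E(1+T')=1$. So (9) gives
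$$\mathbb EV_n^\infty(s(1+T),m+1)\le V_n^\infty(s,m)+Ls|a|.$$
For $B\ge L$, backward induction now yields $V_n^B=V_n^\infty$, and the gap is zero. Assume $B<L$ from now on.

*The case $f(x)\ge0$.* Here (2) and Lemma 2.4(a) give
$$V_n^B-D_n^B\le C_g\sup\mathbb E|Y_k-\omega_k|\le C_g\sqrt h.$$

*Splitting the payoff when $f(x)<0$.* Now $(L-B)x<C_g$. The function $f$ attains a minimum $-d$ at some $y_0$, with $0<d\le C_g$. Put
$$f_1(y)=f(\min\{y,y_0\})+d,\qquad f_2(y)=f(\max\{y,y_0\})+d .$$
Then $f+d=\max\{f_1,f_2\}$. The function $f_1$ is convex, nonincreasing, $B$-Lipschitz and $[0,d]$-valued. The function $f_2$ is convex, nonnegative and $(L-B)$-Lipschitz, with $f_2(0)=0$.

Let $P(\cdot,j)$ be the mean-zero value of $f_1$ with $k-j$ steps left. It inherits the listed properties of $f_1$. Set $v=\max\{P(s,0),f_2(x)\}$. Since $f_1-d\le f$ and $f_2-d\le f$,
$$g(0)+Bs+v-d\le\max\{V_n^\infty(s,m),D_n^B(s,m)\}. \tag{10}$$

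*The decreasing part.* Fix any admissible process. By (9) and monotonicity,
$$\mathbb E_{j-1}P(S_j,j)\le P(S_{j-1},j-1)+BS_{j-1}a_j^- .$$
Let $M$ be the martingale part of $P(S_j,j)$, with $M_0=0$. Then
$$f_1(S_k)-\Pi\le v+M_k. \tag{11}$$

Any convex nonincreasing $P$ with values in $[0,d]$ satisfies $|P(yQ)-P(y)|\le d|Q-1|$. To see this, compare $P$ at the smaller of the two points with the chord from $0$ to the larger. Since $S_j=(1+h)S_{j-1}Q_j$, Lemma 2.4(b) applies to $M$.

*The increasing part.* By convexity and $(L-B)x<C_g$,
$$f_2(xY_k)\le\omega_kv+C_g|Y_k-\omega_k| .$$
We have $-\Pi\le0$. We also have $-\Pi\le v+M_k$, by (11) and $f_1\ge0$. A convex combination gives $-\Pi\le(1-\omega_k)(v+M_k)$. Therefore
$$f_2(S_k)-\Pi\le v+M_k-\omega_kM_k+C_g|Y_k-\omega_k|. \tag{12}$$

*Combining.* From (11), (12) and Lemma 2.4,
$$\mathbb E[f(S_k)-\Pi]\le v-d+\mathbb E|\omega_kM_k|+C_g\mathbb E|Y_k-\omega_k|\le v-d+2C_g\sqrt h .$$
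Now apply (2) and (10). ∎

*Proof of Proposition 3.2.* Take $n$ large, $l=\lceil1/h\rceil$ and $m=n-2l$. Let $U_i$ be a product of $i$ independent fair factors $1\pm h$, and let $\mathrm{Put}_i(y)=\mathbb E(1-yU_i)_+$. The fair coin dominates every centered law on $[-h,h]$ in convex order. Hence $V_n^\infty(y,n-i)=y-1+\mathrm{Put}_i(y)$. Also
$$D_n^B(y,n-i)\ge y-1+(1-B)(\alpha_i-1)y,$$
with equality for $y\ge1$.

Choose $B\in(0,1)$ by $(1-B)(\alpha_{2l}-1)=\mathrm{Put}_{2l}(1)$. Then $D_n^B(1,m)=V_n^\infty(1,m)$.

By the central limit theorem, $(U_l-1)/\sqrt h$ and $(U_{2l}-1)/\sqrt h$ converge to centered normals with variances $1$ and $2$. Thus $\mathrm{Put}_{2l}(1)\ge\sqrt h/2$ for large $n$. Since $\alpha_l\to e$,
$$(1-B)(\alpha_l-1)=\frac{\mathrm{Put}_{2l}(1)}{\alpha_l+1}\ge\frac{\sqrt h}8.$$
Let $y_1=1+8\sqrt h$. The bound $(w-a)_+\le w^2/(4a)$ and $\operatorname{Var}U_l\sim h$ give $\mathrm{Put}_l(y)\le\mathrm{Put}_l(y_1)\le\sqrt h/16$ for $y\ge y_1$.

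The adversary tosses fair coins for $l$ steps and then takes the better of the two strategies. This gives $\Gamma_n^B(1,m)\ge\mathbb P(U_l\ge y_1)\sqrt h/16$, and the probability has a positive limit. ∎

### A.3. The profile (Lemma 4.2)

*Proof.* Write $A_J=A(J)=J(\rho+1)/2$, $p=\phi'$ and $\gamma=\phi''$.

*Construction.* On the parametrized piece, direct computation gives
$$\phi(z(q))=\kappa-\tfrac12\log q-\tfrac12\big(1-\tfrac1q\big),\qquad p=\frac1q,\qquad\gamma=\frac2{q(q+1)}. \tag{13}$$
Since $J/A_J<1$, equation (4) is the fixed-point equation of a contraction on the bounded continuous functions on $(-\infty,z_*]$. The contraction preserves vanishing at $-\infty$, so its unique fixed point vanishes there.

Note that $z_*+J>\kappa$. Using $|dz/dq|=(q+1)/(2q)$,
$$\int_{z_*}^{z_*+J}\phi=Jz_*+\frac{J^2}2+\frac14\Big(\frac{J^2}2-\log\rho+\frac J\rho\Big).$$
This equals $A_J(z_*+J^2/(2\rho))$ exactly when
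$$z_*=\frac54-\frac\rho2+\frac{J-\log\rho}{2J^2},$$
which is (3). So $\phi$ is continuous at $z_*$. Because $0<J-\log\rho<J^2/2$, we obtain $\kappa\le1+\frac12\log\rho$ and
$$\phi(z_*)=\frac14+\frac1{2\rho}+\frac{J-\log\rho}{2J^2}<1. \tag{14}$$

*Regularity.* Differentiating (4) gives, for $z<z_*$,
$$A_Jp(z)=\phi(z+J)-\phi(z),\qquad A_J\gamma(z)=p(z+J)-p(z). \tag{15}$$
The first formula has limit $p=1/\rho$ at $z_*$, so $\phi\in C^1$. This justifies the second, whose limit $\gamma=2/(\rho(\rho+1))$ also matches (13). Thus $\gamma$ is continuous except at $\kappa$, and $p(-\infty)=0$.

Both $\gamma$ and $p-\gamma$ satisfy (4) on $(-\infty,z_*]$ and are nonnegative to the right of $z_*$. A negative minimum $-\mu$ of either function on an interval $[z',z_*]$ would give $-\mu\ge-\mu J/A_J$, which is impossible. Hence
$$0\le\gamma\le p\le1. \tag{16}$$
It follows that $\phi$ is convex and $\phi\ge z_+$.

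*The inequality for $\lambda=0$.* Let $G(z,\xi)=\phi(z)+p(z)A(\xi)-\phi(z+\xi)$. We must show $G\ge0$ for $\xi\le J$. By (15) and the definition of $\phi$,
$$G(z,J)=0\quad(z\le z_*),\qquad G(z(q),\xi)=\frac{(\xi+1-q)^2}{2q}\quad(z(q)+\xi\ge\kappa). \tag{17}$$

*Step 1: $\xi\le0$ or $z\ge\kappa$.* By (16), $p(z-t)\ge e^{-t}p(z)\ge(1-t)p(z)$ for $t\ge0$. Integration gives $G\ge0$ for $\xi\le0$. If $z\ge\kappa$ and $\xi\ge0$, then $G=\xi^2/2$.

*Step 2: $\kappa-J\le z<\kappa$.* First let $\kappa-z\le\xi\le J$. If $z\ge z_*$, then $G\ge0$ by (17). If $z<z_*$, then $p(z)\le1/\rho$, so $\partial_\xi G=(1+\xi)p(z)-1\le0$. Hence $G(z,\xi)\ge G(z,J)=0$.

Now let $0\le\xi\le\kappa-z$. On $[\kappa-J,z_*]$, the function $\gamma=(1-p)/A_J$ is nonincreasing. On $[z_*,\kappa)$, it is increasing. Therefore $\partial_\xi^2G=p(z)-\gamma(z+\xi)$, which starts nonnegative by (16), changes sign at most once.

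So $G(z,\cdot)$ is first convex and then concave. It is nonnegative on the convex piece because $G=\partial_\xi G=0$ at $\xi=0$. It is nonnegative on the concave piece because it is so at both endpoints.

*Step 3: $z<\kappa-J$.* Fix $\xi\in(0,J)$ and put $H(z)=G(z,\xi)$. This function is continuous, vanishes at $-\infty$, and is nonnegative on $[\kappa-J,\infty)$. Suppose it takes a negative value, and let $z$ be its largest global minimizer. Then $z<\kappa-J<z_*$ and $H'(z)=0$. Substituting (15) gives
$$H(z)=H(z)+A_JH'(z)=G(z+J,\xi)-G(z+\xi,J). \tag{18}$$

If $z+\xi\le z_*$, the last term vanishes. Then $H(z)=H(z+J)$, contradicting the choice of $z$.

Otherwise $z_*<z+\xi<z+J<\kappa$. Put $y=z+\xi+J>z_*+J$. By (17), both terms on the right of (18) are values of
$$q\longmapsto\frac1{2q}\Big(y-\kappa-\tfrac12(q-1-\log q)\Big)^2 .$$
The bracket decreases on $[1,\rho]$ and equals $y-z_*-J>0$ at $q=\rho$. So this function is decreasing. The point $z+J$ has the smaller parameter $q$, and hence $H(z)\ge0$, again a contradiction.

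*The case $\lambda>0$.* The point $z_\lambda$ exists because $p$ increases continuously from $0$ to $1$. The choice of $t_\lambda$ makes $\varphi$ a $C^1$ function, with $\varphi'(z)=\max\{p(z+t_\lambda),\lambda\}$. It is convex and agrees with $z$ and with $\lambda z$ on half-lines, so it dominates both. Evaluating at $\kappa(\rho,\lambda)$ gives $\kappa(\rho,\lambda)\ge0$. Also $t_\lambda\ge0$, since $\phi\ge z_+\ge\lambda z$.

For $\xi\le0$, Step 1 applies to $\varphi$ unchanged. For $\xi\ge0$ and $z\ge z':=z_\lambda-t_\lambda$, inequality (5) is a translate of the case already proved. For $\xi\ge0$ and $z<z'$, convexity gives
$$\varphi(z+\xi)-\varphi(z)\le\varphi(z'+\xi)-\varphi(z')\le\lambda A(\xi).$$
Finally, if $\lambda\ge1/\rho$, then $z_\lambda=z(1/\lambda)$, and (13) gives $t_\lambda=\kappa-\frac12\log(1/\lambda)$. ∎

### A.4. The exact identity (Theorem 4.3)

**Lemma A.1** (Rounded kink). *Let $\rho>1$ and $\lambda\in[0,1)$. Put $b=1/(1-\epsilon\kappa(\rho,\lambda))$, $\sigma=\epsilon b$ and*
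$$w_\lambda(X)=\sigma\,\phi_{\rho,\lambda}\big((X-1)/\sigma\big).$$
*Then $w_\lambda(X)\ge\max\{X-1,\lambda(X-1)\}$, and $w_\lambda(X)=X-1$ for $X\ge b$. For every $X_0>0$ and every admissible process, $w_\lambda(X_0Y_j)$ is a supermartingale.*

*Proof.* The first claims follow from Lemma 4.2 and $b=1+\sigma\kappa(\rho,\lambda)$. By (1), it remains to prove, for $X>0$, $X'=X(1+\epsilon\xi)>0$ and $\xi\le J$, that
$$w_\lambda(X')\le w_\lambda(X)+\epsilon Xw_\lambda'(X)A(\xi).$$
If $X\le b$, apply (5) with the increment $\xi X/b\le J$, and use $A(\xi X/b)\le(X/b)A(\xi)$.

If $X\ge b$, the right side equals $X'-1+(X'-X)^2/(2\epsilon X)$. This suffices when $X'\ge b$. When $X'<b$, the expression is nondecreasing in $X\ge b$, so the claim follows from the case $X=b$. ∎

For $\rho=1$, the same conclusions hold with $w_0(X)=(X-1)_+$ and $b=1$, because $Y$ is then nonincreasing.

*Proof of Theorem 4.3.* We always have $V_n^B\ge D_n^B$. By (2), it suffices to show $\mathbb Ef(xY_k)\le f(x)$.

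(a) Here $Y_k\le1$ and $f(x)\ge0=f(0)$. Convexity gives $f(xY_k)\le f(x)$.

(b) The function $F$ is nondecreasing, and $F(y)=f(y)=(L-B)y-C_g$ for $y\ge K$. Hence
$$f(y)\le F(y)\le F(K)+(L-B)K\,w_0(y/K). \tag{19}$$
Along $y=xY_j$, the right side is a supermartingale. Its initial value is $f(x)$ when $x\ge K/(1-\epsilon\kappa)$.

(c) Choose $a$ in the $C^2$ region with $f(a)>0$ and $f'(a)>0$. Choose $\ell\ge2$ so that $yf''(y)\le(\ell-1)f'(y)$ on $[a,\infty)$ and $\ell\ge2(L-B)/f'(a)$. For $x\ge x_0:=2a$, put
$$W(y)=f(x)+\frac{xf'(x)}\ell\big((y/x)^\ell-1\big).$$
On $[a,\infty)$, the ratio $f'(y)/y^{\ell-1}$ is nonincreasing, so $f\le W$ there. On $[0,a]$,
$$f\le f(a)\le f(x)-xf'(a)/2\le W(0)\le W.$$
Since $0<Q_j<2$, Taylor's formula gives $Q_j^\ell\le1+\ell\epsilon\xi_j+C_\ell\epsilon^2\xi_j^2$. For $n$ large, this is at most $1+\ell\epsilon A(\xi_j)$. Thus $\mathbb EY_k^\ell\le1$ by (1), and $\mathbb EW(xY_k)\le f(x)$. ∎

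### A.5. The boundary layer (Theorems 4.4 and 4.5)

*Proof of Theorem 4.4.* Write $\varphi=\phi_{\rho,\lambda}$ and $x=K(1+hz)$. Define
$$\widehat V=\frac{V_n^B(s,0)-g(0)-Bs-F(K)}{(L-B)K}.$$
Then $R_n(s)=(L-B)K(\widehat V-hz)$. So (7) asserts that $\widehat V=h(\varphi(z)+o(1))$.

*Upper bound.* We claim that, for large $n$,
$$\widehat V\le w_\lambda(x/K)\qquad\text{whenever }z\ge-h^{-1/3}. \tag{20}$$
For $\lambda=0$, this follows from (2), (19) and Lemma A.1.

For $\lambda>0$, fix $K'\in(0,K)$ with $F$ affine on $[K',K]$. Set
$$W_1(y)=F(K')+\lambda(L-B)K'w_0(y/K'),\qquad W_2(y)=F(K)+(L-B)Kw_\lambda(y/K).$$
Then $W_1\ge F$ on $[0,K]$ and $W_2\ge F$ on $[K',\infty)$. Moreover,
$$\lambda(\kappa-z_\lambda)\le\phi(\kappa)-\phi(z_\lambda)\le\kappa, \tag{21}$$
so $\varphi(t)=\lambda t$ for $t\le-\kappa/\lambda$. By (6), both $W_1$ and $W_2$ equal $F$ on an interval $[K'+o(1),K-o(1)]$.

Glue them on that interval to obtain $W\ge F$. One step multiplies $Y$ by $1+O(\zeta)$. So, for large $n$, the function $W$ agrees with a single $W_i$ at the current point and all its possible successors. Thus $W(xY_j)$ is a supermartingale, which proves (20).

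Since $\varphi$ is $1$-Lipschitz, $|\varphi(z)|\le|z|+\kappa$ and $\sigma/h=1+O(h\kappa)$, inequality (20) gives $\widehat V\le h(\varphi(z)+o(1))$ uniformly for $|z|\le h^{-1/3}$.

*Lower bound: the window.* Fix $\theta\in(0,1)$ with $\theta\le J$ for all large $n$. Below, constants $C$ depend only on $\theta,\lambda,c$.

If $\lambda>0$, put $z_-=z_\lambda$. If $\lambda=0$, put $z_-=z_*-\nu J$, where the fixed integer $\nu$ satisfies $(1+\theta/2)^{-\nu}\le\theta$. In the latter case, (4) gives $\phi(t)\le\phi(t+J)/(1+J/2)$ for $t\le z_*$. Hence $\phi(z_-)\le\theta$, by (14). Define
$$I=(z_--t_\lambda,\ \kappa-\theta-t_\lambda),\qquad e(t)=\varphi(t)-\max\{t,\lambda t\}\ge0.$$
Then $e\le\theta$ outside $I$. Also $|I|\le C\rho$, by (21) when $\lambda>0$ and by $\kappa-z_*\le J$ when $\lambda=0$.

For $t\in I$, set $u(t)=q-1$ if $t+t_\lambda=z(q)$, and $u(t)=J$ if $t+t_\lambda<z_*$. Since $q-1\ge\kappa-z(q)$, we have $\theta\le u\le J$, and (17) gives
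$$\varphi(t+u)=\varphi(t)+\varphi'(t)A(u). \tag{22}$$

*Lower bound: the adversary.* Let $Z_j=\epsilon^{-1}\log(xY_j/K)$ and $N=\lfloor n/2\rfloor$. Let $\tau$ be the first time $Z_j\notin I$, capped at $N$. Before $\tau$, at position $t$, play
$$\xi=u(t)\ \text{ with probability }\pi,\qquad\xi=-h\ \text{ otherwise},$$
where $\pi A(u)=(1-\pi)(h-h^2/2)$. Then $\mathbb EA(\xi)=0$ and $0\le T\le\zeta$. So this law is admissible and contributes nothing to $\Pi$. Since $u\ge\theta$,
$$\mathbb E\xi^2\ge\pi u^2\ge h/C. \tag{23}$$

For large $n$, the increment $\Delta Z=\epsilon^{-1}\log(1+\epsilon\xi)$ lies in $[\xi-\epsilon\xi^2,\xi]$. Use (22) for the up-move and convexity for the down-move. Then $\mathbb E\varphi(t+\xi)\ge\varphi(t)-h^2/2$. Together with $\varphi'\le1$ and (23), this gives
$$\mathbb E\varphi(t+\Delta Z)\ge\varphi(t)-Ch\,\mathbb E\xi^2,\qquad\mathbb E\Delta Z\le-\tfrac12\mathbb E\xi^2 .$$
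Down-moves have size at most $2h$, so $Z_0-Z_\tau\le|I|+2h$. Summing the last inequalities and using $h\rho=\zeta$, we obtain, for all $l\le N$,
$$\mathbb E\sum_{j\le\tau}\xi_j^2\le C\rho,\qquad\mathbb E\tau\le\frac{C\rho}h,\qquad\mathbb E\varphi(Z_{\tau\wedge l})\ge\varphi(Z_0)-C\zeta. \tag{24}$$

*Lower bound: time spent in the window.* We claim that
$$\mathbb E\sum_{l<\tau}e(Z_l)\le C\rho/h. \tag{25}$$
If $\lambda>0$, Lemma 4.2 gives $e\le\varphi(0)\le\kappa(\rho,\lambda)\le1+\frac12\log(1/\lambda)$. So (25) follows from (24).

Let $\lambda=0$, so that $e\le\phi$. By (14), times with $Z_l<z_*$ contribute at most $\mathbb E\tau$. Split the other times into runs separated by up-moves. Within a run, $Z$ falls by at least $h$ per step. By (13) and (14), each run therefore contributes at most
$$\kappa+\frac1h\int_{z_*}^\kappa\phi\le\kappa+\frac1h\int_1^\rho\Big(\frac32+\frac12\log\frac\rho q\Big)dq\le\frac{C\rho}h .$$

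An up-move from $[z_*,\kappa)$ lands at or above
$$\kappa+\tfrac12\big(u-\log(1+u)\big)-\tfrac12\epsilon u^2\ge\kappa .$$
Here we used $u-\log(1+u)\ge u^2/(2(1+u))$ and $\epsilon(1+u)\le\zeta\le\frac12$. Hence every up-move that stays in $I$ has $\xi=J$. By (24), the expected number of runs is at most $1+C\rho/J^2\le C$. This proves (25).

Since $Nh^2\ge c/3$ for large $n$, (25) provides a deterministic $l<N$ with $\mathbb E[e(Z_l);\,l<\tau]\le C\zeta$. Put $\tau'=\tau\wedge l$. By (24) and $e\le\theta$ outside $I$,
$$\mathbb E\max\{Z_{\tau'},\lambda Z_{\tau'}\}\ge\varphi(Z_0)-\theta-C\zeta. \tag{26}$$

*Lower bound: finishing the game.* After $\tau'$, play $T\equiv h$ if $f(xY_{\tau'})\ge0$, and $T\equiv0$ otherwise. Then $\Pi=0$ and
$$f(S_n)\ge F(xY_{\tau'})-BS_{\tau'},\qquad\mathbb ES_{\tau'}\le s\alpha_N=x/\alpha_{n-N}=o(h).$$
Convexity of $F$ and the inequality $X-1\ge\log X$ give
$$F(xY_{\tau'})\ge F(K)+(L-B)K\epsilon\max\{Z_{\tau'},\lambda Z_{\tau'}\}.$$
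Finally, $Z_0=z+o(1)$ uniformly for $|z|\le h^{-1/3}$. So (2) and (26) give $\widehat V\ge h(\varphi(z)-\theta-o(1))$. Since $\theta$ can be taken arbitrarily small, (7) follows.

*The threshold.* By (20) and $V_n^B\ge D_n^B$, we have $R_n=0$ for $x\ge K/(1-\epsilon\kappa(\rho,\lambda))$. With (6), this is the upper bound in (8).

For the lower bound, take $z=\kappa(\rho,\lambda)-\theta$ with $\theta>0$ small and fixed. Then $\varphi(z)-z=(q-1)^2/(2q)$, where $q>1$ solves $q-1+\log q=2\theta$. This number is positive and independent of $n$. By (7), $R_n>0$ there for large $n$. Let $\theta\downarrow0$.

If $\zeta=h$, Theorem 4.3(b) gives $x_n\le K$. Also $V_n^B\ge\max\{g(0),D_n^B\}\ge g(0)+F(x)$. Hence, for $x<K$,
$$R_n(s)\ge(1-\lambda)(L-B)(K-x)-Bx/\alpha_n,$$
which gives $x_n\ge K-O(1/\alpha_n)$. ∎

*Proof of Theorem 4.5.* Lemma A.1 gives $\mathbb E(Y_k-1)_+\le w_0(1)=\eta_n$. By (2),
$$V_n^B(s,m)\le g(0)+Bs+F(x)+C_g\eta_n .$$
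If $f(x)\ge0$, the right side is $D_n^B+C_g\eta_n$. If $f(x)<0$, then $s<C_g/((L-B)\alpha_k)$, and we use $g(0)\le V_n^\infty$. The estimate on $\eta_n$ follows from (6) and $\phi_\rho(0)\le\kappa$.

For a call, $\lambda=0$ and $(L-B)K=C_g$. At $s=K/\alpha_n=o(h)$, we have $D_n^B=g(0)+Bs$ and $V_n^\infty\le g(0)+Ls$. So (7) at $z=0$ gives $\Gamma_n^B(s,0)=C_gh(\phi_\rho(0)+o(1))$. This matches the upper bound, because $\eta_n=h(\phi_\rho(0)+o(1))$ by (6).

For large $\rho$, we have $0=z(q)$ with $q-1+\log q=2\kappa$, so $q\sim\log\rho$. Substituting into (13) and (3) gives the expansion of $\phi_\rho(0)$. ∎

### A.6. Finite limits (Corollaries 5.1 and 5.2)

*Proof of Corollary 5.1.* At $s=y/\alpha_n\to0$, the bounds $g(0)\le V_n^\infty\le g(0)+Ls$ give $V_n^\infty\to g(0)$. Also $D_n^B\to g(y)-By$. Apply Theorem 3.1. ∎

*Proof of Corollary 5.2.* We use AFW's Lemmas 3 and 4, applied to $g(s\,\cdot)$. They give $V_n^\infty(s,0)\to\mathrm{BS}(s)$ for nonnegative convex Lipschitz $g$, provided $\zeta_n\to0$ and $\liminf n\zeta_n^2/\log n>16c$.

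The limit extends to every sequence with $h_n\le\zeta_n\to0$. For the upper bound, enlarge $\zeta_n$ to $\max\{\zeta_n,n^{-1/4}\}$. For the lower bound, use fair $\pm h_n$ returns and the central limit theorem.

Next, $\alpha_n\sim e^{\sqrt{cn}-c/2}$, and
$$D_n^{B_n}(s,0)=Ls+(L-B_n)(\alpha_n-1)s+\big[g(s\alpha_n)-Ls\alpha_n\big]\longrightarrow(L+\vartheta)s+\beta_\infty .$$
The error in Theorem 3.1 is uniform in $B$, so the stated limit follows. Passing to subsequences gives the criterion for convergence to $\mathrm{BS}(s)$. ∎

## B. Calibration map and scope

- Theorem 3.1, Theorem 4.3(b,c), the upper bound in Theorem 4.5 and Corollary 5.1 allow every $\zeta_n\in[h_n,1)$.
- Corollary 5.2 also needs $\zeta_n\to0$.
- The expansions (7) and (8), and sharpness in Theorem 4.5, need $\zeta_n\to0$ and $\liminf\zeta_n/h_n>1$. We do not analyze the crossover $\zeta_n/h_n\downarrow1$.
- Proposition 3.2 uses a step close to maturity. We do not claim that $\sqrt{h_n}$ is the best rate, uniformly in $B$, at $m=0$ alone.
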